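\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Compress}{\textsc{Compress}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hdisc}{hdisc}

\title{Online Discrepancy Minimization in the Row Arrival Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online discrepancy minimization is usually studied with fixed constraints and arriving elements. We ask what happens when the $N$ elements are fixed, the constraints arrive, and the algorithm pays for each element it recolors. For any obliviously chosen sequence of $m$ rows, we maintain a coloring whose discrepancy is within polylogarithmic factors of the $\gamma_2$ norm (and of the hereditary discrepancy) of the rows seen so far, and we recolor only $O(\sqrt{N\log(mN)})$ elements per row. For $m=N^{\Theta(1)}$ this is optimal up to a constant factor. For set systems we also determine, up to logarithmic factors, the tradeoff between the competitive ratio $C$ and the total number of recolorings, which is $\sqrt N\min\{m,N/C^2\}$. The main tool is a procedure that lowers the subgaussian variance proxy of a random coloring by a matrix of rank $k$ while changing about $\sqrt{Nk}$ signs. As a further application, we reduce the amortized recourse of fully dynamic vector balancing in the Koml\'os setting in $\R^m$ from $\tilde O(m)$ to $\tilde O(\sqrt m)$, for oblivious adversaries and polylogarithmic discrepancy.
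\end{abstract}

\section{Introduction}

Consider $N$ people who have been split into two groups. Requirements are disclosed one by one, each asking that some subset of the people be divided evenly between the groups. A new subset typically has imbalance about $\sqrt N$, so about $\sqrt N$ people have to change sides. Moving them unbalances the earlier subsets, and repairing those disturbs still others. One could start afresh after every requirement, but this moves a constant fraction of the people each time. Can all the subsets be kept nearly as balanced as in an offline solution, while moving no more people than a single new subset may require? We show that they can.

\subsection{Discrepancy with Arriving Rows}

A \emph{coloring} is a vector $x\in\{-1,+1\}^N$, and its discrepancy on an $m\times N$ matrix $Q$ is $\|Qx\|_\infty$. The hereditary discrepancy $\hdisc(Q)$ is the maximum, over submatrices of $Q$, of the least discrepancy of a coloring. It is approximated by the factorization norm $\gamma_2(Q)$, defined in Section~\ref{sec:prelim}. Matou\v{s}ek, Nikolov, and Talwar~\cite{MNT} proved that
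\begin{equation}\label{eq:mnt}
\gamma_2(Q)/\log(2m)\ \lesssim\ \hdisc(Q)\ \lesssim\ \gamma_2(Q)\sqrt{\log(2m)},
\end{equation}
and a coloring meeting the upper bound can be found efficiently~\cite{BDGL}.

Nikolov, Tang, and Ullman~\cite{NTU} showed that nearly optimal factorizations can be computed online, whether the matrix arrives by rows or by columns. They apply row arrival to private query release, and column arrival to discrepancy. Their efficient discrepancy algorithm achieves $O(\gamma_2(Q)\log^3 m\,\log(mN))$. Our question is what row arrival means for discrepancy.

In our model the rows $q_1,\dots,q_m$ of $Q$ are fixed in advance and revealed one at a time. The algorithm knows only $N$ and $m$, and an upper bound on $m$ is enough. We write $Q_t$ for the matrix of the first $t$ rows, and assume $q_1\ne0$. The algorithm chooses an initial coloring $x_0$, and outputs a coloring $x_t$ after seeing $q_t$. It is \emph{$C$-competitive} if $\|Q_tx_t\|_\infty\le C\gamma_2(Q_t)$ for all $t$. Its \emph{recourse} at time $t$ is the Hamming distance $d(x_{t-1},x_t)$.

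Gupta, Gurunathan, Krishnaswamy, Kumar, and Singla~\cite{GGKKS} studied recourse for insertions and deletions of \emph{columns}. A new row changes all $N$ columns, so their results give no improvement here over recomputing the coloring. We are not aware of earlier work on arriving rows.

\subsubsection{Main Results}

Below, ``with high probability'' means with probability at least $1-1/(mN)$.

\begin{theorem}\label{thm:worst}
There is an online algorithm that, for every $m\times N$ real matrix $Q$, with high probability satisfies, for all $t$,
\[
\|Q_tx_t\|_\infty\lesssim\gamma_2(Q_t)\log^3N\,\log(mN)
\qquad\text{and}\qquad
d(x_{t-1},x_t)\lesssim\sqrt{N\log(mN)}.
\]
\end{theorem}

By \eqref{eq:mnt}, the algorithm also competes with $\hdisc(Q_t)$ up to logarithmic factors. The factor $\log^3N$ is the competitive ratio of the online factorization of~\cite{NTU}, which we use as a black box. If we only need to bound the total recourse, this factor disappears, and the rank takes the place of the number of rows.

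\begin{theorem}\label{thm:total}
For every $D\ge1$ there is an online algorithm that, for every $m\times N$ real matrix $Q$, with high probability satisfies $\|Q_tx_t\|_\infty\lesssim D\,\gamma_2(Q_t)\log(mN)$ for all $t$, and
\[
\sum_{t=1}^m d(x_{t-1},x_t)\ \lesssim\ \kappa\, r\log\Big(1+\frac{N}{rD^2}\Big)\sqrt{N\log(mN)}.
\]
Here $r=\rank Q$ and $\kappa=\log(2\gamma_2(Q)/\|q_1\|_\infty)$.
\end{theorem}

For a Boolean matrix, $\kappa\lesssim\log N$. So for set systems, and any $C$ larger than a constant times $\log(mN)$, there is a $C$-competitive algorithm with total recourse $\tilde O(\sqrt N\min\{m,N/C^2\})$. In particular, the average element is recolored only $\tilde O(\sqrt N)$ times during the whole process.

\subsubsection{Optimality}

Both recourse bounds are matched by random sets.

\begin{theorem}\label{thm:lower}
Let $C\ge1$, and suppose that $k=\min\{m,\lfloor N/(16C^2)\rfloor\}$ exceeds a sufficiently large constant. Consider an online algorithm that is $C$-competitive with probability at least $2/3$ on every Boolean $m\times N$ matrix. On some such matrix, with probability at least $1/2$,
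\[
\max_t d(x_{t-1},x_t)\gtrsim\sqrt{N\log k}
\qquad\text{and}\qquad
\sum_t d(x_{t-1},x_t)\gtrsim k\sqrt N.
\]
If the rows may depend on earlier colorings and $C\le\sqrt N/4$, then an adversary can force recourse at least $N/8$ at every step of a $C$-competitive execution.
\end{theorem}

For $m=N^{\Theta(1)}$, the recourse in Theorem~\ref{thm:worst} is therefore optimal up to a constant, even among algorithms that are only $N^{0.49}$-competitive. The last statement shows that both randomization and obliviousness are needed.

\subsection{Batches and Deletions}

In the Koml\'os setting, where all columns have $\ell_2$ norm at most $1$, no factorization is needed. Deleting rows is then free, and batches of rows are cheaper than single rows.

\begin{theorem}\label{thm:komlos}
Let $Q_0,\dots,Q_T$ be an oblivious sequence of matrices, each with at most $m$ rows and with $N$ columns of $\ell_2$ norm at most $1$, where $T\le m$ and $Q_0$ has no rows. Suppose $Q_t$ is obtained from $Q_{t-1}$ by deleting any number of rows and inserting $k_t$ rows. There is an online algorithm that with high probability satisfies, for all $t$,
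\[
\|Q_tx_t\|_\infty\lesssim\log(mN)
\qquad\text{and}\qquad
d(x_{t-1},x_t)\lesssim\sqrt{Nk_t\log(mN)}.
\]
If no rows are deleted, each element is recolored at most $\sqrt T$ times in expectation.
\end{theorem}

Our method also improves the recourse in the model of Gupta et al.~\cite{GGKKS}, where vectors in the unit ball of $\R^m$ are inserted and deleted. For $T$ updates they obtain discrepancy $O(\sqrt{\log m})$ with amortized recourse $O(m\log T)$. After the proof of the Koml\'os conjecture by Guo, Fang, and Lu~\cite{GFL}, Akbas and Sra~\cite[Appendix A.2]{AS} obtained constant discrepancy in this model. Those results allow adaptive adversaries. For oblivious adversaries, at the price of logarithmic factors in the discrepancy, we get a quadratically better dependence on $m$ than~\cite{GGKKS}.

\begin{theorem}\label{thm:dynamic}
Consider an oblivious sequence of $T\ge2$ updates to an initially empty matrix, and let $Q_t$ be the matrix after $t$ updates. There are online algorithms with the following guarantees.
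\begin{enumerate}
\item[(a)] If each update inserts or deletes a column in the unit ball of $\R^m$, the discrepancy is $O(\log^{3/2}(mT))$ and the expected amortized recourse is $O(\sqrt m\log^2(mT))$.
\item[(b)] If each update inserts or deletes a column in $\{0,1\}^m$, the discrepancy is $O(\gamma_2(Q_t)\log^{3/2}(mT))$ and the expected amortized recourse is $O(\sqrt m\log^3(mT))$.
\item[(c)] If each update inserts or deletes a row in $\{0,1\}^N$, the discrepancy is $O(\gamma_2(Q_t)\log^{3/2}(NT))$ and the expected amortized recourse is $O(\sqrt N\log^{5/2}(NT))$.
\end{enumerate}
In each case the discrepancy bound holds at all times with probability at least $1-1/T$.
\end{theorem}

\paragraph{A Remark on the Logarithmic Factors.}
Our optimality claims concern the recourse for arriving rows. We do not know whether recourse $\tilde O(\sqrt N)$ is compatible with the offline discrepancy bounds, namely $O(\gamma_2(Q)\sqrt{\log m})$ in general and $O(1)$ in the Koml\'os setting. We prove no lower bound for column updates.

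\subsection{Techniques}

We keep the coloring random, and maintain that its linear functionals have tails like those of a Gaussian with covariance
\[
\Sigma=(I+\delta^2R^TR)^{-1}.
\]
Here $Q_t=LR$ is the current factorization, and $\delta^{-2}$ is logarithmic. For a \emph{fixed} $R$, colorings with a variance proxy of this form are known from the analysis of the Gram--Schmidt walk by Harshaw, S\"avje, Spielman, and Zhang~\cite{HSSZ}. Our task is to pass cheaply from one such coloring to the next.

Appending a row to $R$ decreases $\Sigma$ by a matrix of rank one. A Gaussian vector could follow this change by contracting in one direction, which moves it by $O(1)$ in $\ell_2$ and hence by $O(\sqrt N)$ in $\ell_1$. We imitate this contraction on the discrete cube. Each coordinate is resampled at a rate proportional to the distance its Gaussian counterpart would travel. The mean of the new sign is a linear function of the current coloring, with two parts. One part produces the contraction in expectation. The other is a restoring force that absorbs the noise created by resampling. The invariant survives with \emph{no loss at all}, so errors do not build up over time and one repair never triggers another.

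Several ingredients have precedents. A linear restoring bias drives the self-balancing walk of Alweiss, Liu, and Sawhney~\cite{ALS}, and Dwivedi and Mackey~\cite{DM} analyze such a walk through its moment generating function. Both sign each element only once. Our restoring force is essentially the drift of the Gibbs sampler for a Gaussian~\cite{GS}. Adding a flow to a sampler so that it keeps up with a moving target is an idea from statistical physics~\cite{VJ}. Guo, Spielman, and Zhang~\cite{GSZ} recently obtained $1$-subgaussian colorings of a fixed set of vectors from a rapidly mixing Ising model. Our chain also resamples single coordinates, but it cannot rely on mixing, because it may touch only about $\sqrt N$ of them. Finally, Smirnov and Vershynin~\cite{SV} correct \emph{independent} random signs into low-discrepancy signs with few changes. We have to correct signs that have already been corrected many times.

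What remains is to find factorizations that change by low rank. For Theorem~\ref{thm:worst} we need rank one at every step, and this is what online factorization provides. For Theorem~\ref{thm:total} we give an algorithm that may revise its factorization, and achieves a constant competitive ratio with few rank-one revisions. Without revisions a constant ratio is impossible, by a lower bound of Nikolov and Tang~\cite{NT}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notational Conventions}

We assume $N\ge2$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$-th standard basis vector. Rows of matrices are row vectors, and $\preceq$ is the positive semidefinite (PSD) order. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ hides factors polylogarithmic in $m$, $N$, and $T$. All our algorithms take polynomial time in a model with exact real arithmetic and eigendecompositions.

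\subsection{Factorizations and Certificates}

Let $\|L\|_{2\to\infty}$ be the largest norm of a row of $L$, and $\|R\|_{1\to2}$ the largest norm of a column of $R$. Then
\[
\gamma_2(Q)=\min\{\|L\|_{2\to\infty}\|R\|_{1\to2}:Q=LR\}.
\]
This quantity does not increase on passing to a submatrix, and equals $\|q\|_\infty$ for a single row $q$. For a nonzero Boolean $m\times N$ matrix it lies between $1$ and $\sqrt{\min\{m,N\}}$. It can be approximated by semidefinite programming. We treat optimal factorizations as exactly computable, since a close approximation affects only constants.

\begin{definition}
A \emph{certificate} is a PSD matrix $B$ with $B_{ii}\le1$ for all $i$. It \emph{covers} a matrix $Q$ \emph{at scale} $\gamma$ if $q^Tq\preceq\gamma^2B$ for every row $q$ of $Q$.
\end{definition}

\begin{lemma}\label{lem:cert}
Every matrix $Q$ is covered at scale $\gamma_2(Q)$ by a certificate of rank $\rank Q$.
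\end{lemma}
\begin{proof}
Take $Q=LR$ with $\|R\|_{1\to2}\le1$ and $\|L\|_{2\to\infty}\le\gamma_2(Q)$. Projecting the columns of $R$ onto the row space of $L$ preserves these properties and makes $\rank R=\rank Q$. If $q=\ell R$ for a row $\ell$ of $L$, then $q^Tq\preceq\|\ell\|^2R^TR$. So $B=R^TR$ works.
\end{proof}

We will often use that, for $X\succ0$,
\begin{equation}\label{eq:schur}
q^Tq\preceq aX\iff qX^{-1}q^T\le a.
\end{equation}
The next statement is the column arrival part of~\cite[Theorem 1.5]{NTU}, applied to $Q^T$. Their algorithm does not know when the input ends, so its guarantee holds for every prefix.

\begin{theorem}[\cite{NTU}]\label{thm:ntu}
There is a deterministic online algorithm that, on receiving $q_t$, appends rows to $R_{t-1}$ to form $R_t$, and outputs a row vector $\ell_t$, such that $\ell_tR_t=q_t$, $\|\ell_t\|\le1$, and $\|R_t\|_{1\to2}\lesssim\gamma_2(Q_t)\log^3N$.
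\end{theorem}

\section{Tracking Certificates and Applications}

Our upper bounds for rows all follow from one theorem, which says that a coloring can track a changing certificate. We derive the applications first, and prove the theorem in Section~\ref{sec:recolor}.

\begin{theorem}\label{thm:track}
Let $B_0,\dots,B_T$, with $T\le m$, be $N\times N$ certificates that are fixed in advance and revealed one at a time. Let $k_t$ be the number of positive eigenvalues of $B_t-B_{t-1}$. There is an online algorithm that outputs colorings $x_0,\dots,x_T$ with the following property. If, for each $t\ge1$, $Q_t$ is a fixed matrix with at most $m$ rows that $B_t$ covers at scale $\Gamma_t$, then with high probability, for all $t\ge1$,
\[
\|Q_tx_t\|_\infty\lesssim\Gamma_t\log(mN)
\qquad\text{and}\qquad
d(x_{t-1},x_t)\lesssim\sqrt{Nk_t\log(mN)}.
\]
If $B_0\preceq\dots\preceq B_T$, each coordinate changes at most $\sqrt T$ times in expectation.
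\end{theorem}

Note that $k_t\le\rank P$ whenever $B_t-B_{t-1}\preceq P$.

\subsection{Application: Worst-Case Recourse}

\begin{proof}[Proof of Theorem~\ref{thm:komlos}]
The certificate $B_t=Q_t^TQ_t$ covers $Q_t$ at scale $1$. The difference $B_t-B_{t-1}$ is at most the sum of $q^Tq$ over the inserted rows, and is PSD if nothing is deleted. Apply Theorem~\ref{thm:track}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Run the algorithm of Theorem~\ref{thm:ntu}. We first arrange that it appends only one row per step, a normalization that also appears in~\cite[Corollary 3.3]{NT}. Pad the vectors $\ell_s$ with zeros as needed, so that $\ell_sR_t=q_s$ for $s\le t$. Let $u_1,u_2,\dots$ be their Gram--Schmidt orthonormalization, with $u_s=0$ if $\ell_s$ is in the span of its predecessors. Since $u_s$ is supported on the indices of the rows of $R_s$, the row $r_s=u_sR_s$ equals $u_sR_t$ for every $t\ge s$.

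Let $\Pi_t=\sum_{s\le t}u_s^Tu_s$, the projection onto the span of $\ell_1,\dots,\ell_t$, and put
\[
M_t=\sum_{s\le t}r_s^Tr_s=R_t^T\Pi_tR_t,\qquad
\Gamma_t^2=\max_i(M_t)_{ii},\qquad B_t=M_t/\Gamma_t^2,\qquad B_0=0.
\]
For $s\le t$ we have $\ell_s^T\ell_s\preceq\Pi_t$, and so $q_s^Tq_s\preceq M_t$. Hence $\Gamma_t>0$, and the certificate $B_t$ covers $Q_t$ at scale $\Gamma_t$. Since $M_t\preceq R_t^TR_t$, we have $\Gamma_t\lesssim\gamma_2(Q_t)\log^3N$. Finally, $\Gamma_t$ is nondecreasing, so $B_t-B_{t-1}\preceq r_t^Tr_t/\Gamma_t^2$ and $k_t\le1$. Apply Theorem~\ref{thm:track}.
\end{proof}

\subsection{Application: Total Recourse}

Suppose for now that we know a bound $\gamma\ge\gamma_2(Q)$. The following algorithm maintains a positive definite matrix $X$, and each of its updates changes $X$ by rank one.

\begin{framed}
\noindent Start with $X=I$. After each arrival, apply the following updates, in a fixed order of priority, until neither applies.
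\begin{enumerate}
\item If a row $q$ seen so far has $a=qX^{-1}q^T>4D^2\gamma^2$, replace $X$ by $X+q^Tq/a$.
\item If some $i$ has $X_{ii}>8$, replace $X^{-1}$ by $X^{-1}+e_ie_i^T/X_{ii}$.
\end{enumerate}
\end{framed}

The analysis is a determinant argument of the kind used in ellipsoidal rounding~\cite{Kha}. The potential is the S-divergence~\cite{Sra}, whose invariance under inversion lets us treat the two updates alike.

\begin{lemma}\label{lem:revise}
If $\gamma\ge\gamma_2(Q)$, $D\ge1$, and $\rank Q\le r$, the algorithm makes at most $5r\log(1+N/(rD^2))$ updates in total.
\end{lemma}
\begin{proof}
Let $B$ be the certificate for $Q$ from Lemma~\ref{lem:cert}, and put $Y=I+B/D^2$. Then $Y_{ii}\le2$, and by \eqref{eq:schur} every row of $Q$ satisfies $qY^{-1}q^T\le D^2\gamma^2$. Define
\[
\Phi(X,Y)=\log\det\frac{X+Y}{2}-\frac12\log\det X-\frac12\log\det Y.
\]
Concavity of $\log\det$ gives $\Phi\ge0$. The identity $X^{-1}+Y^{-1}=X^{-1}(X+Y)Y^{-1}$ gives $\Phi(X,Y)=\Phi(X^{-1},Y^{-1})$.

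By the matrix determinant lemma, the first update doubles $\det X$, and multiplies $\det(X+Y)$ by
\[
1+q(X+Y)^{-1}q^T/a\ \le\ 1+qY^{-1}q^T/a\ \le\ 5/4.
\]
In the same way, the second update doubles $\det X^{-1}$, and multiplies $\det(X^{-1}+Y^{-1})$ by at most $1+Y_{ii}/X_{ii}\le5/4$. So every update lowers $\Phi$ by at least $\frac12\log2-\log\frac54>\frac1{10}$.

Initially, since $I\preceq Y$, and $B$ has rank at most $r$ and trace at most $N$,
\[
\Phi(I,Y)\le\frac12\log\det Y\le\frac r2\log\Big(1+\frac N{rD^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
At time $t$, let $\gamma$ be the least number of the form $2^j\|q_1\|_\infty$ that is at least $\gamma_2(Q_t)$. This splits time into $O(\kappa)$ phases in which $\gamma$ is constant. At the start of each phase we reset $X=I$, and then run the algorithm above on all rows seen so far. Let $X_t$ be the matrix at the end of step $t$, with $X_0=I$. Then $B_t=X_t/8$ is a certificate, and by \eqref{eq:schur} it covers $Q_t$ at scale $\sqrt{32}D\gamma\lesssim D\gamma_2(Q_t)$.

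The rank of $X_t-X_{t-1}$ is at most the number of updates at time $t$, plus, if a phase starts at time $t$, the number of updates in the previous phase. Applying Lemma~\ref{lem:revise} to the last matrix $Q_t$ of each phase gives
\[
\sum_t\sqrt{k_t}\ \le\ \sum_tk_t\ \lesssim\ \kappa\,r\log\Big(1+\frac N{rD^2}\Big).
\]
The certificates are deterministic functions of $Q$, so Theorem~\ref{thm:track} applies.
\end{proof}

\section{The Recoloring Algorithm}\label{sec:recolor}

In this section we prove Theorem~\ref{thm:track}. Fix a parameter $\rho\ge6$, and set $\delta=1/(8\rho)$.

\subsection{Controlled Colorings}

Our procedures abort with small probability. We record this by allowing a random coloring to take the value $\bot$, with the convention that $e^{\ip\theta\bot}=0$.

\begin{definition}
Let $\Sigma\succ0$. A random coloring $x$ is \emph{$\Sigma$-controlled} if
\[
\E\,e^{\ip\theta x}\le\exp(2\,\theta^T\Sigma\theta)\qquad\text{for all $\theta$ with }\theta^T\Sigma\theta\le\rho^2.
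\]
\end{definition}

The following properties are immediate from the definition.
\begin{itemize}
\item A uniformly random coloring is $I$-controlled.
\item A $\Sigma$-controlled coloring is $\hat\Sigma$-controlled for every $\hat\Sigma\succeq\Sigma$.
\item Its restriction to a set $S$ of coordinates is controlled by the principal submatrix $\Sigma_{S,S}$.
\item A concatenation of independent controlled colorings is controlled by the corresponding block diagonal matrix.
\end{itemize}
If $x$ is $\Sigma$-controlled and $\theta^T\Sigma\theta\le\sigma^2$, then Markov's inequality, applied with the vectors $\pm\rho\theta/\sigma$, gives
\begin{equation}\label{eq:tail}
\Pr\big[x\ne\bot\text{ and }|\ip\theta x|>4\rho\sigma\big]\le2e^{-2\rho^2}.
\end{equation}

\subsection{Compressing the Variance Proxy}

\begin{lemma}[Compression]\label{lem:compress}
Let $0\prec\Sigma'\preceq\Sigma\preceq I$ be $N\times N$ matrices with $(\Sigma'^{-1})_{ii}\le1+\delta^2$ for all $i$. There is a randomized procedure $\Compress(\Sigma,\Sigma')$ which, using fresh randomness, maps any $\Sigma$-controlled coloring $x$ to a coloring $x'$ such that:
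\begin{enumerate}
\item $x'$ is $\Sigma'$-controlled;
\item $\Pr[x\ne\bot\text{ and }x'=\bot]\le N^2e^{-\rho^2}$;
\item only coordinates on a random list are changed, the length of the list is binomially distributed, and the expected number of appearances of coordinate $i$ is at most $\delta^{-1}\sqrt{(\Sigma-\Sigma')_{ii}}$.
\end{enumerate}
\end{lemma}

Before proving the lemma we record three scalar inequalities. For $u\in\R$ and $s=\sinh u\cosh u$,
\begin{equation}\label{eq:scalar}
\sinh^2u\le su,\qquad |s-u|\le\min\{|s|,\,su\},\qquad s^2\le e^{2|u|}\,su.
\end{equation}
To check them we may assume $u>0$. The first says that $\tanh u\le u$. For the others, write $s/u=\sum_{n\ge0}(2u)^{2n}/(2n+1)!$. This lies between $1$ and $e^{2u}$, which gives the third inequality and $0\le s-u\le s$. The bound $s-u\le su$ is clear for $u\ge1$. For $u<1$ it follows from $s/u\le\sum_nu^{2n}\le1/(1-u)$.

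\begin{proof}[Proof of Lemma~\ref{lem:compress}]
We first construct a path from $\Sigma$ to $\Sigma'$. Let $J=\lceil64\rho Ne^{4\rho}\rceil$, and for $0\le j\le J$ define
\[
G=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2},\qquad
V=\Sigma^{1/2}(I-G),\qquad
W_j=\Sigma^{1/2}-\frac jJV,\qquad
\Sigma_j=W_jW_j^T.
\]
We have $0\prec G\preceq I$, and $W_j=\Sigma^{1/2}G_j$ for a convex combination $G_j$ of $I$ and $G$. Therefore $\Sigma_0=\Sigma$, $\Sigma_J=\Sigma'$, and $\Sigma'\preceq\Sigma_j\preceq\Sigma$. In particular,
\begin{equation}\label{eq:diag}
(\Sigma_j)_{ii}\le1,\qquad(\Sigma_j^{-1})_{ii}\le1+\delta^2.
\end{equation}
Since $(I-G)^2\preceq I-G^2$, we also have $VV^T\preceq\Sigma-\Sigma'$. So the vectors $v_i=V^Te_i$ satisfy $\|v_i\|^2\le(\Sigma-\Sigma')_{ii}\le1$. Put
\[
\eta_i=\frac{\|v_i\|}{\delta J},\qquad \nu_i=\delta\frac{v_i}{\|v_i\|},
\]
with $\nu_i=0$ if $v_i=0$. Then $\|\nu_i\|\le\delta$, and
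\begin{equation}\label{eq:eta}
W_{j-1}^Te_i=W_j^Te_i+\eta_i\nu_i,\qquad
\sum_i\eta_i\le\frac{8\rho N}{J}\le\frac{e^{-4\rho}}8.
\end{equation}
The procedure maps $\bot$ to $\bot$, and otherwise runs as follows.

\begin{framed}
\noindent$\Compress(\Sigma,\Sigma')$. For $j=1,\dots,J$:
\begin{enumerate}
\item Let $z=W_{j-1}^{-1}x$. For every $i$, let $\omega_i=W_j^{-1}e_i$ and
$b_i=x_i-\ip{\omega_i+\nu_i}{z}$.
\item If $|b_i|>1$ for some $i$, return $\bot$.
\item Select at most one coordinate, choosing $i$ with probability $\eta_i$. If $i$ is selected, replace $x_i$ by a random sign with mean $b_i$.
\end{enumerate}
Return $x$.
\end{framed}

The selections can be drawn in advance, independently across rounds. They form a list of binomial length, on which $i$ appears $J\eta_i=\|v_i\|/\delta$ times in expectation. This proves part 3.

For the other two parts we show by induction that the coloring is $\Sigma_j$-controlled after round $j$. Fix a round $j$, let $x$ be the coloring before it, and let $x^+$ be the coloring after it. The induction hypothesis says that
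\begin{equation}\label{eq:hyp}
\E\big[e^{\ip yz}\,\mathbf 1\{x\ne\bot\}\big]\le e^{2\|y\|^2}\qquad\text{whenever }\|y\|\le\rho.
\end{equation}

\emph{The probability of aborting.} We have $x_i=\ip{W_{j-1}^Te_i}z$, so \eqref{eq:eta} gives
\[
b_i=\ip{W_j^Te_i-\omega_i-(1-\eta_i)\nu_i}{z}.
\]
Since $\ip{W_j^Te_i}{\omega_i}=1$, inequality \eqref{eq:diag} yields
\[
\|W_j^Te_i-\omega_i\|^2=(\Sigma_j)_{ii}-2+(\Sigma_j^{-1})_{ii}\le\delta^2.
\]
Thus $b_i$ is the inner product of $z$ with a fixed vector of norm at most $2\delta$. We apply \eqref{eq:tail} with $\sigma=2\delta$, for which $4\rho\sigma=1$. It shows that the procedure aborts in round $j$ with probability at most $2Ne^{-2\rho^2}$. Over all rounds this sums to at most $130\rho N^2e^{4\rho-2\rho^2}$, which is at most $N^2e^{-\rho^2}$ because $\rho\ge6$. So part 2 follows once the induction is complete.

\emph{The induction step.} Fix $\theta$ such that $y=W_j^T\theta$ has $\|y\|\le\rho$, and note that $\|y\|^2=\theta^T\Sigma_j\theta$. Let
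\[
s_i=\sinh\theta_i\cosh\theta_i,\qquad H=\sum_i\eta_is_i\theta_i\ \ge0.
\]
Condition on a value of $x$ for which the round does not abort. If $\xi$ is a sign with mean $b_i$, then
\begin{align*}
\E\,e^{\theta_i(\xi-x_i)}
&=(\cosh\theta_i+b_i\sinh\theta_i)(\cosh\theta_i-x_i\sinh\theta_i)\\
&=1+(1-b_ix_i)\sinh^2\theta_i+s_i(b_i-x_i)\\
&\le1+2s_i\theta_i-s_i\ip{\omega_i+\nu_i}z,
\end{align*}
by \eqref{eq:scalar}. Also, $\ip\theta x=\ip{y+\sum_i\eta_i\theta_i\nu_i}z$ by \eqref{eq:eta}. Averaging over the selected coordinate and using $1+u\le e^u$, we obtain
\begin{equation}\label{eq:step}
\E\big[e^{\ip\theta{x^+}}\,\big|\,x\big]\le\exp\big(2H+\ip{y-w}z\big),
\qquad
w=\sum_i\eta_i\big(s_i\omega_i+(s_i-\theta_i)\nu_i\big).
\end{equation}
If the round aborts on $x$, the left side is $0$, so \eqref{eq:step} holds for every $x\ne\bot$. The vector $w$ does not depend on $x$.

We claim that $y-w$ is shorter than $y$ by enough to pay for the term $2H$. We have $\ip y{\omega_i}=\theta_i$ and $|\ip y{\nu_i}|\le\rho\delta=1/8$. Using $|s_i-\theta_i|\le s_i\theta_i$, we get
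\[
\ip yw\ \ge\ H-\frac18\sum_i\eta_i|s_i-\theta_i|\ \ge\ \frac78H.
\]
By \eqref{eq:diag}, $\|\omega_i\|+\|\nu_i\|\le\sqrt{1+\delta^2}+\delta\le2$. In particular $|\theta_i|=|\ip y{\omega_i}|\le2\rho$. Now \eqref{eq:scalar}, the Cauchy--Schwarz inequality, and \eqref{eq:eta} give
\[
\|w\|^2\le\Big(2\sum_i\eta_i|s_i|\Big)^2
\le4\Big(\sum_i\eta_i\Big)\Big(\sum_i\eta_is_i^2\Big)
\le4\cdot\frac{e^{-4\rho}}8\cdot e^{4\rho}H=\frac H2.
\]
Together these bounds show that $\|y-w\|^2\le\|y\|^2-H\le\rho^2$. We may therefore take expectations in \eqref{eq:step} and apply \eqref{eq:hyp} to $y-w$:
\[
\E\,e^{\ip\theta{x^+}}\le\exp\big(2H+2\|y-w\|^2\big)\le\exp(2\|y\|^2)=\exp(2\,\theta^T\Sigma_j\theta).
\]
This completes the induction, and the case $j=J$ is part 1.
\end{proof}

\subsection{From Compression to Tracking}

For a certificate $B$, define $\Sigma(B)=(I+\delta^2B)^{-1}$. Then $\Sigma(B)\preceq I$ and $(\Sigma(B)^{-1})_{ii}\le1+\delta^2$, so $\Sigma(B)$ is a valid target in Lemma~\ref{lem:compress}. If $B$ covers a row $q$ at scale $\Gamma$, then \eqref{eq:schur} gives
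\begin{equation}\label{eq:var}
q\,\Sigma(B)\,q^T\le\Gamma^2/\delta^2=(8\rho\Gamma)^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Take $\rho^2=36+4\log(mN)$, which makes the number of rounds $J$ polynomial in $m$ and $N$. We keep $x_t$ controlled by $\Sigma(B_t)$. To obtain $x_0$, apply $\Compress(I,\Sigma(B_0))$ to a uniformly random coloring. If any call aborts, the algorithm keeps its last coloring from then on, and the analysis records $\bot$.

Consider a time $t\ge1$. Two PSD matrices can be diagonalized by a common congruence~\cite[Theorem 7.6.4]{HJ}. So we can write $B_{t-1}=P\Lambda P^T$ and $B_t=P\Lambda'P^T$, with $P$ invertible and $\Lambda,\Lambda'$ diagonal and nonnegative. Let $B^-=P\min\{\Lambda,\Lambda'\}P^T$, where the minimum is entrywise. Then $B^-$ is PSD and lies below both $B_{t-1}$ and $B_t$. By Sylvester's law of inertia, $\rank(B_t-B^-)=k_t$.

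Since $\Sigma(B^-)\succeq\Sigma(B_{t-1})$, the coloring $x_{t-1}$ is already $\Sigma(B^-)$-controlled. We obtain $x_t$ by applying $\Compress(\Sigma(B^-),\Sigma(B_t))$ to it.

The PSD matrix
\[
\Delta_t=\Sigma(B^-)-\Sigma(B_t)=\delta^2\,\Sigma(B^-)(B_t-B^-)\Sigma(B_t)
\]
has rank $k_t$ and eigenvalues at most $1$. Hence the length $Z$ of the list in Lemma~\ref{lem:compress} has mean
\[
\mu\le8\rho\sum_i\sqrt{(\Delta_t)_{ii}}\le8\rho\sqrt{N\tr\Delta_t}\le8\rho\sqrt{Nk_t}.
\]
If $k_t=0$, nothing changes. Otherwise, $\E e^Z\le e^{2\mu}$ shows that $Z\le2\mu+\rho^2$ except with probability $e^{-\rho^2}$. The recourse is also at most $N$, so in this event it is at most $2\mu+\min\{\rho^2,N\}\le17\rho\sqrt{Nk_t}$.

By \eqref{eq:var} and \eqref{eq:tail}, for each row $q$ of $Q_t$, the probability that $x_t\ne\bot$ and $|qx_t|>32\rho^2\Gamma_t$ is at most $2e^{-2\rho^2}$. So the probability that some call aborts, or that one of the stated bounds fails, is at most
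\[
(m+1)(N^2+1)e^{-\rho^2}+2m^2e^{-2\rho^2}\le1/(mN).
\]

Finally, suppose that the certificates increase. Then $B^-=B_{t-1}$ at every step, and the matrices $\Delta_t$ telescope. Since $(X^{-1})_{ii}\ge1/X_{ii}$ for $X\succ0$,
\[
\sum_t(\Delta_t)_{ii}\le1-\Sigma(B_T)_{ii}\le1-\frac1{1+\delta^2}\le\delta^2.
\]
By Cauchy--Schwarz, coordinate $i$ changes at most $\delta^{-1}\sum_t\sqrt{(\Delta_t)_{ii}}\le\sqrt T$ times in expectation.
\end{proof}

\section{Lower Bounds}

The lower bounds charge the algorithm only for balancing the newest row. That they match our upper bounds means that protecting all the earlier rows costs essentially nothing more in the worst case.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $q_1,\dots,q_k$ independently and uniformly from $\{0,1\}^N$, and let the remaining rows be zero. Since $\gamma_2(Q_t)\le\sqrt k$, a $C$-competitive execution has $|q_tx_t|\le C\sqrt k\le\sqrt N/4$ for all $t$.

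Let $\mathbf 1$ be the all-ones row, and let $\epsilon_t$ be the sign of $\mathbf 1x_{t-1}$, taken to be $+1$ at zero. For $t\le k$, put
\[
S_t=\epsilon_t\,(2q_t-\mathbf 1)\,x_{t-1}.
\]
Conditioned on everything before time $t$, this is a sum of $N$ independent uniform signs. So the $S_t$ are independent and identically distributed. Moreover $|q_tx_{t-1}|\ge S_t/2$. One recoloring changes $q_tx$ by at most $2$. Hence, in a $C$-competitive execution,
\[
S_t\ge\sqrt N\quad\Longrightarrow\quad d(x_{t-1},x_t)\ge\frac12\Big(\frac{S_t}2-\frac{\sqrt N}4\Big)\ge\frac{S_t}8.
\]

We use the standard lower bound on binomial tails: for an absolute constant $c>0$, $\Pr[S_t\ge\lambda\sqrt N]\ge c\,e^{-\lambda^2/c}$ whenever $1\le\lambda\le c\sqrt N$. Recall that $k\le N$ is large. Taking $\lambda=1$ shows that, with probability at least $11/12$, a constant fraction of the $S_t$ are at least $\sqrt N$. For $\lambda^2=(c/2)\log k$, each $S_t$ is at least $\lambda\sqrt N$ with probability at least $c/\sqrt k$, so with probability at least $11/12$ one of them is. The two events and $C$-competitiveness hold together with probability at least $1/2$. Averaging over the rows gives a fixed matrix for which the same is true.

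An adaptive adversary lets $q_t$ be the indicator of the larger color class of $x_{t-1}$. Then $|q_tx_{t-1}|\ge N/2$, while competitiveness requires $|q_tx_t|\le C\sqrt N\le N/4$. At least $N/8$ signs must change.
\end{proof}

\section{Fully Dynamic Discrepancy}

In this section we prove Theorem~\ref{thm:dynamic}, using the logarithmic method of Bentley and Saxe~\cite{BS}. Number the inserted items (columns or rows) in order. After $a$ insertions, partition $\{1,\dots,a\}$ into dyadic intervals, called \emph{blocks}, according to the binary expansion of $a$. Each insertion creates one block and removes the blocks contained in it. During its lifetime a block undergoes only deletions. With $h=1+\lfloor\log_2T\rfloor$, at most $h$ blocks exist at any time, and the blocks ever created have total length at most $Th$.

\subsection{Column Updates}

Deleting a column calls for a rank-one compression. The next lemma bounds the total size of these compressions by a telescoping determinant, as in the analysis of online leverage scores~\cite{CMP}.

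\begin{lemma}\label{lem:delete}
Let $B$ be an $n\times n$ certificate of rank at most $m$. Suppose coordinates are deleted in an oblivious order, and let $S$ denote the set of surviving coordinates. Starting from a $\Sigma(B)$-controlled coloring, we can maintain a $\Sigma(B_{S,S})$-controlled coloring of $S$ with one call to $\Compress$ per deletion, and with expected total recourse at most $8\rho n\sqrt{m\log(1+n)}$.
\end{lemma}
\begin{proof}
Let $A=I+\delta^2B$. Suppose $i$ is deleted from $S$, and write $S'=S\setminus\{i\}$ and $\Sigma=(A_{S,S})^{-1}$. The restriction of the coloring to $S'$ is $\Sigma_{S',S'}$-controlled. By the block inversion formula,
\[
\Delta=\Sigma_{S',S'}-(A_{S',S'})^{-1}=\Sigma_{S',i}\,\Sigma_{i,S'}/\Sigma_{ii}\succeq0.
\]
So we may call $\Compress(\Sigma_{S',S'},(A_{S',S'})^{-1})$, which has expected recourse at most $8\rho\sqrt{n\tr\Delta}$. Using $\Sigma^2\preceq\Sigma$ and Cramer's rule,
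\[
\tr\Delta=\frac{(\Sigma^2)_{ii}-(\Sigma_{ii})^2}{\Sigma_{ii}}\le1-\Sigma_{ii}\le\log\frac1{\Sigma_{ii}}=\log\det A_{S,S}-\log\det A_{S',S'}.
\]
These bounds sum to at most $\log\det A\le m\log(1+n)$. There are at most $n$ deletions, so the claim follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}(a) and (b)]
Take $\rho^2=36+4\log(mT)$. Different blocks use independent randomness, and abort separately.

For (a), when a block is created, let $B$ be the Gram matrix of its surviving columns. Color these columns afresh by applying $\Compress(I,\Sigma(B))$ to a uniform coloring, and then handle deletions by Lemma~\ref{lem:delete}. The expected total recourse is at most
\[
Th\big(1+8\rho\sqrt{m\log(1+T)}\big)\lesssim T\sqrt m\log^2(mT).
\]
At any time, the full coloring is controlled by a block diagonal matrix $\Sigma$ with at most $h$ blocks of the form $\Sigma(B_{S,S})$. For a row $q$ of $Q_t$, each $B_{S,S}$ covers the corresponding part of $q$ at scale $1$. So $q\Sigma q^T\le h(8\rho)^2$ by \eqref{eq:var}. By \eqref{eq:tail}, unless some call aborts, $|qx_t|\le32\rho^2\sqrt h$ except with probability $2e^{-2\rho^2}$. There are at most $T$ calls, each in dimension at most $T$. The total failure probability is at most $T^3e^{-\rho^2}+2mTe^{-2\rho^2}\le1/T$.

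For (b), let $B$ instead be the certificate that Lemma~\ref{lem:cert} gives for the surviving columns of the block. Whenever their $\gamma_2$ norm falls below half of the scale of $B$, recompute $B$ and color the block afresh. A nonzero Boolean matrix with $m$ rows has $\gamma_2$ norm in $[1,\sqrt m]$, so this happens $O(\log(2m))$ times per block. The recourse grows by the same factor. Every block is always covered at scale at most $2\gamma_2(Q_t)$, and the rest of the argument is unchanged.
\end{proof}

\subsection{Row Updates}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}(c)]
Each block keeps the certificate that Lemma~\ref{lem:cert} gives for its surviving rows. It recomputes the certificate whenever their $\gamma_2$ norm falls below half of its scale, which happens $O(\log N)$ times. Let $B_t$ be $1/h$ times the sum of the certificates of the current blocks. Then $B_t$ is a certificate that covers $Q_t$ at scale $2\sqrt h\,\gamma_2(Q_t)$.

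Each block certificate has rank at most the length of its block, so $\sum_tk_t\lesssim Th\log N$. Theorem~\ref{thm:track}, with $m=T$, gives the discrepancy bound and total recourse $O(T\sqrt N\log^{5/2}(NT))$ with probability at least $1-1/(TN)$. The total recourse never exceeds $TN$, so the same bound holds in expectation.
\end{proof}

\end{document}
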